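\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Rising Thresholds for Streaming Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study adaptive submodular maximization when items arrive in an adversarial order and every decision is irrevocable. For semi-policywise submodular functions, Tang and Yuan obtained the ratios $0.158$ under a cardinality constraint and $0.039$ under a knapsack constraint. We improve them to $0.295$ and $0.214$ with deterministic policies. If the optimal value is known, the ratios become $0.331$ and $0.272$, and the cardinality ratio is optimal among deterministic rules that see only marginal utilities. No policy of any kind achieves $0.457$. We also remove the assumption of semi-policywise submodularity. Without it, the best approximation factor for a cardinality constraint $B$ is $\ln B-\ln\ln B$, up to an additive constant.
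\end{abstract}

\section{Introduction}
In active learning and adaptive viral marketing, each selected item reveals information that guides later selections. Adaptive submodularity \cite{GK} is the diminishing returns property that makes many such problems tractable. In the pool-based setting, where any item may be selected at any time, a greedy policy achieves a $1-1/\ee$ approximation for adaptive monotone and adaptive submodular functions under a cardinality constraint.

Tang and Yuan \cite{TY} studied the stream-based setting. Here an adversary orders the items, each item must be selected or discarded on arrival, and the benchmark is still the optimal pool-based value $\OPT$. They introduced an extra assumption, \emph{semi-policywise submodularity}, and showed that under it a fixed threshold gives a constant ratio. To our knowledge, their ratios are the best known. In this paper we let the threshold rise as the budget is spent, and obtain the following.

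\begin{center}
\begin{tabular}{l|l|c|c}
Constraint & Estimate of $\OPT$ & Ratio in \cite{TY} & This paper\\ \hline
cardinality & offline greedy & $(1-1/\ee)/4\approx0.158$ & $0.295$\\
cardinality & exact & $1/4$ & $0.331$\\
knapsack & offline greedy & $(1-1/\ee)/16\approx0.0395$ & $0.214$\\
knapsack & exact & $1/8$ & $0.272$
\end{tabular}
\end{center}

The exact constant in the second row is $(1-\lambda)^2=0.3316\ldots$, where $\lambda\in(0,1)$ solves $1/\lambda+\ln\lambda=3/2$. We prove that no deterministic rule that uses only $B$, $\OPT$ and the marginal utilities of the arrivals achieves a larger constant. For arbitrary policies we prove an upper bound of $0.457$, so the ratio $1/2$ of non-adaptive streaming is unattainable. We do not close the gap between $0.331$ and $0.457$ for arbitrary policies, and we do not claim that the knapsack constants are optimal.

We then drop semi-policywise submodularity. For a cardinality constraint, we show that the reciprocal of the best ratio lies between
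\[\ln B-\ln\ln B-2\qquad\text{and}\qquad\ln B-\ln\ln B+9.\]
In particular, some extra assumption is necessary for a constant ratio. For a knapsack that holds at most $k$ items, the best ratio is $(1+o(1))/\ln k$. The policies behind these two results need no estimate of $\OPT$.

\section{Related Work}
\paragraph{Stream-based submodular optimization} In the non-adaptive setting, \cite{BMKK} achieve $1/2-\epsilon$ under a cardinality constraint by thresholding, and this is optimal with small memory \cite{NTM,FNSZ}. Recently, \cite{HMM} reach the same ratio under a knapsack constraint. These algorithms store candidates and choose among them at the end, which our model forbids. \cite{FK} study adaptive streams in random order, under a different strengthening of adaptive submodularity. Submodular prophet inequalities \cite{RS,CL} allow adversarial order, but their items are independent and are observed before selection. The closest work is \cite{TY}. We take from it the model, the offline estimation of $\OPT$, and the use of the best singleton for knapsacks.

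\paragraph{Adaptive submodular maximization} \cite{GK} introduce the framework and analyze the greedy policy. The facts in Lemma~\ref{lem:basic} and the randomized truncation in Section~\ref{sec:est} come from their analysis. \cite{TY} discuss semi-policywise submodularity in active learning, stochastic cover and viral marketing.

\paragraph{Online selection} Thresholds that rise with the spent budget are classical in one-way trading \cite{EFKT} and online knapsack \cite{ZCL}. Thresholds tied to the accumulated value appear in online submodular maximization with preemption \cite{BFS}. Our schedules and their analysis under correlated states are new. Our hard instances use the equal-revenue priors of online search \cite{EFKT}, the device of hiding good items among decoys that a last item makes redundant \cite{BFS,NTM}, and Shamir's secret sharing \cite{Sh}.

\section{Preliminaries}
\subsection{Items}
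Let $E$ be a set of $n$ items. Item $e$ has a cost $c(e)\in(0,B]$ and a random state $\Phi(e)$. The joint distribution of the states is known and may be correlated. A partial realization $\psi$ gives the states of a set $\dom(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$. We only consider partial realizations of positive probability. Let $c(S)=\sum_{e\in S}c(e)$, and let $k$ be the largest size of a set with $c(S)\le B$.

\subsection{Policies}
A policy observes the state of an item only after selecting it. A \emph{pool-based} policy $\pi$ selects items in any order. We write $E(\pi,\phi)$ for its selection under the realization $\phi$. For a utility function $f(S,\phi)\ge0$, its expected utility is $f_{avg}(\pi)=\Ex[f(E(\pi,\Phi),\Phi)]$.

A \emph{stream-based} policy receives the items in an order $\sigma$ fixed in advance, and decides irrevocably on each arrival using what it has seen so far. Its expected utility is written $f_{avg}(\pi\mid\sigma)$.

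A policy is \emph{feasible} if it always spends at most $B$. A pool-based policy is \emph{fractionally feasible} if, for every realization, it spends at most $B$ in expectation over its own coins.

\subsection{Problem Formulation and Additional Notations}
Let $\pi^*$ be an optimal feasible pool-based policy and $\OPT=f_{avg}(\pi^*)$. A feasible stream-based policy $\pi$ has ratio $\rho$ if $f_{avg}(\pi\mid\sigma)\ge\rho\,\OPT$ for every $\sigma$.

\begin{definition}[Conditional Expected Marginal Utility]
For $S=\dom(\psi)$, an item $e$ and a pool-based policy $\pi$, let
\begin{align*}
\Delta(e\mid\psi)&=\Ex[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi],\\
\Delta(\pi\mid\psi)&=\Ex[f(S\cup E(\pi,\Phi),\Phi)-f(S,\Phi)\mid\Phi\sim\psi].
\end{align*}
\end{definition}
The second quantity is the one used in the proofs of \cite{TY}, although the definition displayed in the arXiv version omits the union with $S$.

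\begin{definition}[Adaptive Submodularity and Monotonicity \cite{GK}]
The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$. It is adaptive monotone if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$.
\end{definition}

\begin{definition}[Semi-Policywise Submodularity \cite{TY}]
The function $f$ is semi-policywise submodular if $\Delta(\pi\mid\psi)\le\OPT$ for every $\psi$ and every feasible pool-based $\pi$.
\end{definition}

Throughout, $f$ is adaptive monotone and adaptive submodular. Sections~\ref{sec:uni} and~\ref{sec:non} also assume semi-policywise submodularity. As in \cite{GK}, $f(S,\phi)$ may depend on all of $\phi$. This is only a convenience: replacing $f(S,\phi)$ by its conditional expectation given the states of $S$ changes none of the quantities above.

Let $f_0=\Ex[f(\emptyset,\Phi)]$, and let $e^*$ attain $M=\max_e\Delta(e\mid\emptyset)$. We assume $M>0$, since otherwise every policy is optimal. The \emph{gain} of a selected item is its marginal utility $\Delta(e\mid\psi)$ at the time of selection. For a deterministic policy and a fixed order, the event that the policy reaches the observation $\psi$ is exactly $\Phi\sim\psi$. Hence its expected utility is $f_0+\Ex[G]$, where $G$ is the sum of its gains.

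\begin{lemma}\label{lem:basic}
Let $\pi$ be any pool-based policy and $r(\psi)=\Delta(\pi\mid\psi)$. Then:
\begin{enumerate}
\item[(a)] $\Ex[r(\psi\cup\{(e,\Phi(e))\})\mid\Phi\sim\psi]\ge r(\psi)-\Delta(e\mid\psi)$ for every item $e$.
\item[(b)] If $\pi$ is fractionally feasible and $\Delta(e\mid\psi)\le\tau c(e)/B$ for all $e$, then $r(\psi)\le\tau$. If $\pi$ is feasible, then $r(\psi)\le kM$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Fix the coins of $\pi$, and let $S=\dom(\psi)$ and $A=E(\pi,\Phi)$. The left side of (a) minus the right side is
\[\Ex[f(S\cup A\cup\{e\},\Phi)-f(S\cup A,\Phi)\mid\Phi\sim\psi].\]
This is an average of the numbers $\Delta(e\mid\psi\cup\psi')\ge0$ over the final observations $\psi'$ of $\pi$.

For (b), add the items of $A$ to $S$ in the order of selection. An item $e$ selected after observing $\psi'$ contributes $\Delta(e\mid\psi\cup\psi')\le\Delta(e\mid\psi)$ in conditional expectation. Averaging over the coins gives
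\[r(\psi)\le\sum_e\Pr[e\in A\mid\Phi\sim\psi]\,\Delta(e\mid\psi),\]
and both bounds follow. $\Box$

\section{Uniform Cost}\label{sec:uni}
We begin with the case where all costs are $1$ and $B$ is an integer. The policy and its main lemma are stated for general costs, so that Section~\ref{sec:non} can reuse them.

\subsection{Algorithm Design}
The policy $\pi^{v,\delta}$ takes an estimate $v>0$ of $\OPT$ and a reserve $\delta\in[0,1)$. Define
\[Y(\tau)=2\Big(\frac v\tau-1-\ln\frac v\tau\Big),\qquad0<\tau\le v.\]
This is a decreasing bijection from $(0,v]$ onto $[0,\infty)$. When a fraction $y$ of the budget remains beyond the reserve, the threshold is $Y^{-1}(y)$. It therefore rises from $\tau_0=Y^{-1}(1-\delta)$ towards $v$. Algorithm~\ref{alg:1} gives the details.

\begin{algorithm}[hptb]
\caption{Rising Threshold Policy $\pi^{v,\delta}$}\label{alg:1}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$; $\psi\leftarrow\emptyset$
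\FOR{each arriving item $e$}
\STATE $y\leftarrow1-\delta-c(S)/B$
\IF{$y\le0$}
\STATE stop
\ENDIF
\IF{$\Delta(e\mid\psi)\ge Y^{-1}(y)\,c(e)/B$}
\STATE $S\leftarrow S\cup\{e\}$; $\psi\leftarrow\psi\cup\{(e,\Phi(e))\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For uniform costs we take $\delta=0$. The policy is then feasible, and $\tau_0=\lambda v$, where $\lambda=0.42414\ldots$ is the root in $(0,1)$ of $1/\lambda+\ln\lambda=3/2$.

\subsection{Performance Analysis}
The analysis in \cite{TY} applies semi-policywise submodularity once, when the budget runs out. The following lemma applies such a bound after every selection.

\begin{lemma}\label{lem:main}
Let the costs be arbitrary. Let $\pi$ be fractionally feasible, and suppose that $\Delta(\pi\mid\psi)\le R$ for all $\psi$, where $\tau_0<R<2v-\tau_0$. Then for every $\sigma$,
\[f_{avg}(\pi^{v,\delta}\mid\sigma)\ge\Big(1-\frac{\tau_0}{2v-R}\Big)\big(f_{avg}(\pi)-\tau_0\big).\]
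\end{lemma}
\emph{Proof:} Put $s=2v-R$ and $\bar t=\min\{s,R\}$, so that $\tau_0<\bar t\le v$. Let $\psi_i$ and $\tau_i$ be the observation and the threshold after $i$ selections, with $\tau_i=v$ if $y\le0$. Define
\[r_i=\Delta(\pi\mid\psi_i),\qquad t_i=\min\{\tau_i,\bar t\},\qquad Z_i=(1-t_i/s)(r_i-t_i).\]
The observation $\psi_i$ determines whether another item will be selected, and which one. Let $N$ be the first $i$ such that $\tau_i\ge\bar t$ or no further item is selected. Then $N$ is a bounded stopping time.

We first show that $Z_N\le0$. The factor $1-t_N/s$ is nonnegative. If $t_N=s$, it vanishes. If $t_N=R$, then $r_N\le t_N$. Otherwise $t_N=\tau_N<v$, so the policy examines the whole stream. Every unselected item is then rejected under a subrealization of $\psi_N$, at a threshold of at most $\tau_N$. Adaptive submodularity gives $\Delta(e\mid\psi_N)\le\tau_Nc(e)/B$ for all $e$, and Lemma~\ref{lem:basic}(b) gives $r_N\le t_N$.

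We next bound the decrease of $Z_i$. Condition on $\psi_i$ with $i<N$. Let $e$ be the next selected item and $g$ its gain. Write $t=t_i=\tau_i$ and $t'=t_{i+1}\ge t$. All of these are determined by $\psi_i$. Since $2\ln x\le x-1/x$ for $x\ge1$,
\[\frac{c(e)}B\ge Y(t)-Y(t')=2v\Big(\frac1t-\frac1{t'}\Big)-2\ln\frac{t'}t\ge\frac{(t'-t)(2v-t-t')}{tt'}.\]
Because $g\ge t\,c(e)/B$, this gives
\begin{equation}\label{eq:step}
gt'\ge(t'-t)(2v-t-t').
\end{equation}
Expanding the definition of $Z_i$, we get
\begin{align*}
Z_i-Z_{i+1}&=\Big(1-\frac{t'}s\Big)(r_i-r_{i+1})+\frac{(t'-t)(s+r_i-t-t')}s\\
&\le\Big(1-\frac{t'}s\Big)(r_i-r_{i+1})+\frac{t'}s\,g.
\end{align*}
The inequality uses $s+r_i\le2v$ and (\ref{eq:step}). By Lemma~\ref{lem:basic}(a), $\Ex[r_i-r_{i+1}\mid\psi_i]\le g$. Hence $\Ex[Z_i-Z_{i+1}\mid\psi_i]\le g$.

Summing over $i<N$, and using that later gains are nonnegative,
\[\Ex[G]\ge Z_0-\Ex[Z_N]\ge(1-\tau_0/s)(f_{avg}(\pi)-f_0-\tau_0).\]
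Adding $f_0\ge0$ completes the proof. $\Box$

Suppose that $L\le\OPT\le U$, $v=(L+U)/2$ and $\tau_0<L$. By semi-policywise submodularity, Lemma~\ref{lem:main} applies with $\pi=\pi^*$ and $R=\OPT$. Since $\OPT(2v-\OPT)\ge LU$, it yields
\begin{equation}\label{eq:ratio}
\frac{f_{avg}(\pi^{v,\delta}\mid\sigma)}{\OPT}\ge1-\frac{\tau_0(2v-\tau_0)}{\OPT(2v-\OPT)}\ge\Big(1-\frac{\tau_0}L\Big)\Big(1-\frac{\tau_0}U\Big).
\end{equation}
Taking $\delta=0$ gives the following theorem.

\begin{theorem}\label{thm:uni}
Let the costs be uniform, $L\le\OPT\le U$, $v=(L+U)/2$ and $\lambda v<L$. Then $\pi^{v,0}$ has ratio $(1-\lambda v/L)(1-\lambda v/U)$. In particular, for $v=\OPT$ it has ratio $(1-\lambda)^2>0.331$.
\end{theorem}

\subsection{Offline Estimation of $\OPT$}
The pool-based greedy policy $\pi^g$ satisfies $(1-1/\ee)\OPT\le f_{avg}(\pi^g)\le\OPT$ \cite{GK}. As in \cite{TY}, we take its value from an offline simulation on the prior. Set $L=f_{avg}(\pi^g)$ and $U=L/(1-1/\ee)$. Then $\lambda v/L<0.5477$ and $\lambda v/U<0.3463$.

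\begin{corollary}
With this estimate, $\pi^{v,0}$ has ratio $0.4523\cdot0.6537>0.295$.
\end{corollary}

\section{Nonuniform Cost}\label{sec:non}
With general costs, an item that passes the threshold might not fit. We prevent this by keeping a reserve.

\subsection{Algorithm Design}
Given $v$, the deterministic policy $\hat\pi^v$ acts as follows. If $M\ge0.272v$, it waits for $e^*$ and selects only that item. Otherwise it runs $\pi^{v,\delta}$ with $\delta=-2\ln0.864=0.2923\ldots$

\subsection{Performance Analysis}
\begin{lemma}\label{lem:feas}
If $M<0.272v$ and $\delta=-2\ln0.864$, then $\pi^{v,\delta}$ is feasible and $\tau_0<0.4784v$.
\end{lemma}
\emph{Proof:} When the threshold is $\tau$, the unspent fraction of the budget is $Y(\tau)+\delta$. An item that passes the test has $c(e)/B\le M/\tau<0.272v/\tau$. With $w=0.864v/\tau$,
\[Y(\tau)+\delta-0.272v/\tau=2(w-1-\ln w)\ge0,\]
so the item fits. Moreover, $Y(0.4784v)<0.707<1-\delta$ and $Y$ is decreasing, which bounds $\tau_0$. $\Box$

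Selecting $e^*$ gives utility at least $M$. Together with Lemma~\ref{lem:feas} and (\ref{eq:ratio}), this proves the next theorem.

\begin{theorem}\label{thm:non}
Let $L\le\OPT\le U$, $v=(L+U)/2$ and $0.4784v<L$. Then $\hat\pi^v$ has ratio
\[\min\Big\{\frac{0.272v}U,\ \Big(1-\frac{0.4784v}L\Big)\Big(1-\frac{0.4784v}U\Big)\Big\}.\]
In particular, for $v=\OPT$ it has ratio $0.272$.
\end{theorem}

\subsection{Offline Estimation of $\OPT$}\label{sec:est}
The policy used for estimation is only simulated, so it need not be feasible. Let $\pi^{gn}$ repeatedly take an unselected item that maximizes $\Delta(e\mid\psi)/c(e)$. When this item first exceeds the remaining budget $yB$, the policy selects it with probability $yB/c(e)$ and stops.

\begin{lemma}\label{lem:greedy}
The policy $\pi^{gn}$ is fractionally feasible, $f_{avg}(\pi^{gn})\ge(1-1/\ee)\OPT$, and $\Delta(\pi^{gn}\mid\psi)\le\OPT+M$ for every $\psi$.
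\end{lemma}
\emph{Proof:} Fractional feasibility holds by construction. Without its final randomized step the policy is feasible, so it adds at most $\OPT$ on top of $\psi$. The final step adds at most $M$ in expectation, by adaptive submodularity.

The approximation bound is as in \cite{GK}, and we include a proof. Consider a step with observation $\psi$, remaining budget $yB$ and candidate $e$. Let $g=\Delta(e\mid\psi)$, $d=gB/c(e)$, $r=\Delta(\pi^*\mid\psi)$ and $Z=(1-\ee^{-y})r$. Lemma~\ref{lem:basic}(b) gives $r\le d$. If $e$ fits, put $y'=y-c(e)/B$. By Lemma~\ref{lem:basic}(a), the expected decrease of $Z$ is at most
\[(1-\ee^{-y'})g+(\ee^{-y'}-\ee^{-y})d\le(1-\ee^{-y'})g+\ee^{-y'}(y-y')d=g.\]
If $e$ does not fit, the final step gains $yd\ge Z$ in expectation. If no item remains, then $Z=0$. Hence $f_{avg}(\pi^{gn})-f_0\ge(1-1/\ee)(\OPT-f_0)$. $\Box$

The value of $\pi^{gn}$ may exceed $\OPT$. When the excess is large, we use $\pi^{gn}$ itself as the benchmark in Lemma~\ref{lem:main}.

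\begin{theorem}\label{thm:est}
For $v=\frac54f_{avg}(\pi^{gn})$, the policy $\hat\pi^v$ has ratio $0.214$.
\end{theorem}
\emph{Proof:} Scale $f$ so that $v=1$. Then $f_{avg}(\pi^{gn})=0.8$, and $\OPT<1.266$ by Lemma~\ref{lem:greedy}. If $M\ge0.272$, the ratio is at least $0.272/1.266>0.214$. Assume now that $M<0.272$.

If $\OPT\ge0.734$, then (\ref{eq:ratio}) with $L=0.734$ and $U=1.266$ gives the ratio
\[(1-0.4784/0.734)(1-0.4784/1.266)>0.216.\]
If $\OPT<0.734$, then Lemma~\ref{lem:main} applies to $\pi^{gn}$ with $R=1.006>\OPT+M$. The expected utility is at least
\[(1-0.4784/0.994)(0.8-0.4784)>0.166>0.214\,\OPT.\qquad\Box\]

\section{Without Semi-Policywise Submodularity}
In this section $f$ is only assumed to be adaptive monotone and adaptive submodular.

\subsection{Algorithm Design}
Let $T:[0,\infty)\to(0,\infty)$ be continuous, nondecreasing and unbounded. The policy $\pi^T$ maintains the sum $G$ of its gains. It stops as soon as $T(G)\ge kM$. Until then, it selects an arriving item $e$ if and only if $\Delta(e\mid\psi)\ge T(G)\,c(e)/B$.

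\subsection{Performance Analysis}
\begin{lemma}\label{lem:T}
Let $\Gamma=\min\{x\ge0:T(x)\ge kM\}$. For every $\sigma$, the final set $S$ and the final sum $G$ of $\pi^T$ satisfy
\[\frac{c(S)}B\le\frac M{T(0)}+\int_0^\Gamma\frac{dx}{T(x)}\qquad\text{and}\qquad\OPT-f_0\le\Ex[G+T(G)].\]
\end{lemma}
\emph{Proof:} Suppose that $e$ is selected with gain $g\le M$ when the current sum is $G'<\Gamma$. Then
\[\frac{c(e)}B\le\frac g{T(G')}\le\int_{G'}^{G'+g}\frac{dx}{T((x-M)^+)}.\]
These intervals do not overlap and lie in $[0,\Gamma+M]$, which proves the first bound.

By Lemma~\ref{lem:basic}(a), $G+\Delta(\pi^*\mid\psi)$ is a submartingale along the run, and it starts at $\OPT-f_0$. At the end, either $T(G)\ge kM$, or every unselected item has been rejected at a threshold of at most $T(G)$. In both cases $\Delta(\pi^*\mid\psi)\le T(G)$ by Lemma~\ref{lem:basic}(b). $\Box$

\begin{theorem}\label{thm:log}
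There are stream-based policies with the following ratios:
\begin{enumerate}
\item[(a)] $1/(\ln B-\ln\ln B+9)$ for uniform costs and $B\ge2$;
\item[(b)] $1/(\ln k+2\sqrt{\ln k}+2)$ for arbitrary costs and $k\ge2$.
\end{enumerate}
\end{theorem}
\emph{Proof:} (a) For $B\le10$, select $e^*$. This has ratio $1/B$ by Lemma~\ref{lem:basic}(b), which suffices because $\ln B-\ln\ln B\ge1$. For $B\ge11$, let
\[b=\ln B-\ln\ln B+8,\qquad T(x)=b\big(M/3+(x-M)^+\big).\]
In this range $0.99\ln B\le b\le0.89B$. By Lemma~\ref{lem:T},
\[\frac{|S|}B\le\frac{6+\ln(3B/b)}b\le\frac{b-2+\ln(3/0.99)}b\le1-\frac{0.89}b\le1-\frac1B.\]
So one slot always stays free. Our policy runs $\pi^T$. If $\pi^T$ does not take $e^*$ on its arrival, the policy puts $e^*$ in the free slot and hides its state from $\pi^T$. The expected utility is $f_0+\Ex[G+\mu]$, where $\mu=\Delta(e^*\mid\psi)$ for the final observation $\psi$ of $\pi^T$.

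Let $G'$ and $\mu'$ be the values of these two quantities when the sum of gains first reaches $M$, or at the end if it never does. Lemma~\ref{lem:basic}(a), applied to the policy that selects only $e^*$, gives $\Ex[G'+\mu']\ge M$. If $G<M$, then $G'+\mu'=G+\mu$. Otherwise $G'+\mu'\le2M+M$. In both cases $G'+\mu'\le3(\min\{G,M\}+\mu)$. Therefore
\[\Ex[T(G)]=b\,\Ex\big[M/3+G-\min\{G,M\}\big]\le b\,\Ex[G+\mu].\]
Lemma~\ref{lem:T} now gives $\OPT-f_0\le(b+1)\Ex[G+\mu]$, as required.

(b) Let $\ell=\ln k$, $a=1+\sqrt\ell$, $b=\ell+\sqrt\ell$ and $T(x)=aM+bx$. By Lemma~\ref{lem:T},
\[c(S)/B\le1/a+\ell/b=1\qquad\text{and}\qquad\OPT-f_0\le aM+(1+b)\Ex[G].\]
Select only $e^*$ with probability $a/(1+a+b)$, and run $\pi^T$ otherwise. This has ratio $1/(1+a+b)$. $\Box$

\section{Upper Bounds}
All instances in this section have uniform costs and are adaptive monotone and adaptive submodular. The proofs are in the appendix. The first two theorems apply to randomized policies that know the instance and the order and have unlimited computation.

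\begin{theorem}\label{thm:hardlog}
For every $B\ge3$, there are an instance and an order $\sigma$ such that every feasible stream-based $\pi$ satisfies
\[\OPT\ge(\ln B-\ln\ln B-2)\,f_{avg}(\pi\mid\sigma).\]
\end{theorem}
Thus the denominator in Theorem~\ref{thm:log}(a) is optimal up to an additive constant, and the one in Theorem~\ref{thm:log}(b) up to a factor $1+o(1)$.

\begin{theorem}\label{thm:hardconst}
There are a semi-policywise submodular instance and an order $\sigma$ such that every feasible stream-based $\pi$ satisfies $f_{avg}(\pi\mid\sigma)<0.457\,\OPT$.
\end{theorem}

A \emph{gain-based rule} is a deterministic rule that is told $B$ and $\OPT$, and otherwise sees only the sequence of numbers $\Delta(e\mid\psi)$, each evaluated when $e$ arrives. It may use the whole history of this sequence, and it accepts at most $B$ items. Both $\pi^{v,0}$ and the uniform-cost policy of \cite{TY}, with $v=\OPT$, are gain-based rules.

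\begin{theorem}\label{thm:hardrule}
For every gain-based rule, there are a semi-policywise submodular instance and an order on which its expected utility is at most $((1-\lambda)^2+o(1))\OPT$, as $B\to\infty$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{BMKK} Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: massive data summarization on the fly. In: KDD (2014)
\bibitem{BFS} Buchbinder, N., Feldman, M., Schwartz, R.: Online submodular maximization with preemption. In: SODA (2015)
\bibitem{CL} Chekuri, C., Livanos, V.: On submodular prophet inequalities and correlation gap. arXiv:2107.03662 (2021)
\bibitem{EFKT} El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30 (2001)
\bibitem{FNSZ} Feldman, M., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: The one-way communication complexity of submodular maximization with applications to streaming and robustness. J. ACM (2023)
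\bibitem{FK} Fujii, K., Kashima, H.: Budgeted stream-based active learning via adaptive submodular maximization. In: NIPS (2016)
\bibitem{GK} Golovin, D., Krause, A.: Adaptive submodularity: theory and applications in active learning and stochastic optimization. J. Artif. Intell. Res. 42, 427--486 (2011)
\bibitem{HMM} Hajiaghayi, M., Mittal, D., Monemizadeh, M.: Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684 (2026)
\bibitem{NTM} Norouzi-Fard, A., Tarnawski, J., Mitrovi\'c, S., Zandieh, A., Mousavifar, A., Svensson, O.: Beyond $1/2$-approximation for submodular maximization on massive data streams. In: ICML (2018)
\bibitem{RS} Rubinstein, A., Singla, S.: Combinatorial prophet inequalities. In: SODA (2017)
\bibitem{Sh} Shamir, A.: How to share a secret. Commun. ACM 22(11) (1979)
\bibitem{TY} Tang, S., Yuan, J.: Streaming adaptive submodular maximization. arXiv:2208.08021 (2022). Journal version: Theor. Comput. Sci. 944, 113644 (2023)
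\bibitem{ZCL} Zhou, Y., Chakrabarty, D., Lukose, R.: Budget constrained bidding in keyword auctions and online knapsack problems. In: WINE (2008)
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:hardlog}}
We first describe a construction that the next proof also uses. Items belong to levels $1,\dots,m$. An item $e$ of level $j$ has weight $w(e)=w_j$, where $0<w_1<\dots<w_m$. A hidden index $J\in\{1,\dots,m\}$ has $\Pr[J\ge j]=q_j$. An item of level $j$ has state $\min\{J,j\}$. It is \emph{live} if $j\le J$ and \emph{dead} otherwise. Let
\[u_J(S)=\sum_{e\in S\text{ live}}w(e)+\max_{e\in S\text{ dead}}w(e),\]
where an empty maximum is $0$. For each $J$, the function $u_J$ is monotone and submodular.

For $e\notin S$, the states of $S$ determine $u_J(S\cup\{e\})-u_J(S)$. Indeed, this difference equals $w(e)$ if $S$ has no dead item, and a dead item reveals $J$. So for $\psi\subseteq\psi'$, both marginal utilities of $e$ can be evaluated under a single $J$ consistent with $\psi'$. Hence $f=u_J$ is adaptive monotone and adaptive submodular.

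Let the levels arrive in increasing order, and fix the coins of a stream-based policy. Let $N_j$ be the number of level-$j$ items it selects when $J=m$. Whenever $J\ge j$, its run through level $j$ is the same as for $J=m$. The expected weight of its live items is therefore
\begin{equation}\label{eq:live}
\Ex\Big[\sum_jq_jw_jN_j\Big].
\end{equation}

Now put $x=\ln B$ and $m=\lceil B/x\rceil$. Take $w_j=j$, $q_j=1/j$ and $B$ items in each level. By (\ref{eq:live}), a feasible stream-based policy obtains at most $B+m$. A pool-based policy can select an item of level $m$, which reveals $J$, and then $B-1$ further items of level $J$. With $H_m=\sum_{j\le m}1/j=\Ex[J]$, this gives $\OPT\ge m+(B-1)H_m\ge BH_m$. Finally, $H_m\ge\ln m\ge x-\ln x$, so
\[\frac{BH_m}{B+m}\ge(x-\ln x)\Big(1-\frac1x-\frac1B\Big)\ge x-\ln x-2.\qquad\Box\]

\subsection{Proof of Theorem \ref{thm:hardconst}}
We modify the previous instance so that nothing about $J$ can be learned until a fixed amount of utility has been collected.

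\paragraph{The instance} Let $\kappa=0.35$ and $\gamma=0.107$. Take weights $\kappa+\gamma=w_1<\dots<w_m=1$ and $q_j=\gamma/(w_j-\kappa)$. As the grid of weights is refined, $W=\Ex[w_J]$ tends to
\[\kappa+\gamma+\gamma\ln\frac{1-\kappa}\gamma=0.65004\ldots\]
Fix a grid with $\kappa+W>1$. Let $B$ be a large multiple of $20$, $K=\kappa B$ and $p=B^{-2}$.

Independently of $J$ and of each other, the items of level $j$ are \emph{red} with probability $p$, \emph{blue} with probability $(1-p)w_j$, and \emph{white} otherwise. Make the levels so large that, with probability at least $1-1/B$, each contains at least $B$ red items. There is one further item, the \emph{key}.

Encode the coloring as an element $\chi$ of a sufficiently large finite field, and assign distinct nonzero field elements $x_e$ to the items. Independently of $J$, let $Q$ be a uniformly random polynomial of degree less than $K$ with $Q(0)=\chi$. The state of a colored item shows its color. In addition, a blue item shows $Q(x_e)$, and a red item of level $j$ shows $\chi$ and $\min\{J,j\}$. The key shows $\chi$ and $J$.

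Let $z(S)$ be the number of blue items in $S$. Call $S$ \emph{closed} if $z(S)<K$ and $S$ contains neither the key nor a red item. Otherwise call it \emph{open}. Define
\[f(S,\Phi)=3\cdot\mathbf1[S\ne\emptyset]+\begin{cases}z(S)&\text{if $S$ is closed,}\\K+u_J(\{e\in S:e\text{ is red}\})&\text{if $S$ is open.}\end{cases}\]

\paragraph{Adaptive submodularity} The first term is deterministic, monotone and submodular, so we consider only the second. Any $K-1$ values of $Q$ at distinct nonzero points are uniform and independent of $(\chi,J)$. Hence, given a closed $\psi$, the index $J$ and the unobserved colors keep their prior distribution. If $\psi$ has $z$ blue items, the key has marginal utility $K-z$, and any other unselected item has marginal utility
\[p(K-z+w(e))+(1-p)w(e)=w(e)+p(K-z).\]
Both are nonnegative and nonincreasing in $z$.

An open $\psi$ determines $\chi$. Under it, items that are not red have marginal utility $0$. A red item has its marginal value for $u_J$. As in the previous proof, this value is determined by $\psi$, lies in $[0,w(e)]$, and does not increase as $\psi$ grows. Since supersets of open sets are open, $f$ is adaptive monotone and adaptive submodular.

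\paragraph{Semi-policywise submodularity} Selecting the key and then up to $B-1$ red items of level $J$ shows that
\[\OPT\ge3+K+(B-1)W(1-1/B)\ge K+BW+1>B.\]
On top of an open $\psi$, any $B$ items add at most $B$. On top of a nonempty closed $\psi$, they add at most $K+Bw_J+1$, whose conditional expectation is $K+BW+1$. For $\psi=\emptyset$, the required bound follows from the definition of $\OPT$.

\paragraph{Stream-based policies} Let the levels arrive in increasing order, followed by the key. The utility is at most $K+4$ plus the weight of the selected live red items. Since $J$ is independent of $\chi$, $Q$ and the coins, the expectation of that weight is (\ref{eq:live}), where $N_j$ now counts the red level-$j$ items selected in the run with $J=m$.

In that run, call a selection \emph{early} if the set selected before it is closed. The probability that some early selection is red is at most $pB=1/B$. This event contributes at most $1$ to (\ref{eq:live}). Let
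\[D=\sum_{e\text{ early}}\big(\mathbf1[e\text{ is blue}]-(1-p)w(e)\big).\]
This is a sum of at most $B$ martingale differences bounded by $1$, so $\Ex|D|\le\sqrt B$.

Suppose that no early selection is red but some red item is selected, the first one at level $i$. Then the early selections include exactly $K$ blue items, and all have level at most $i$. Their number $\ell$ therefore satisfies $\ell w_i\ge K-D$. Since $q_jw_j$ decreases in $j$,
\[\sum_jq_jw_jN_j\le(B-\ell)q_iw_i\le q_i(Bw_i-K+|D|)\le\gamma B+|D|.\]
The expected utility is thus at most $0.457B+\sqrt B+5$. Since $\OPT\ge(\kappa+W)B$ and $\kappa+W>1$, the theorem follows for large $B$. $\Box$

\subsection{Proof of Theorem \ref{thm:hardrule}}
Fix $B\ge2$ and tell the rule that $\OPT=B$. We first record its behavior on a sequence of numbers, and then build an instance that produces this sequence.

\paragraph{The sequence} The sequence consists of stages. A stage presents $B-1$ copies of $1/B$, then $B-1$ copies of $2/B$, and so on up to $1$. It ends as soon as the rule accepts a number. Let $m+1\le B+1$ be the first stage without an acceptance.

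For $i\le m$, let $a_i$ be the number accepted in stage $i$, and let $g_i=a_i-1/B$. Put $g_{m+1}=1$. Let $C_i$ consist of the $B-1$ rejected copies of $g_i$ in stage $i$, with $C_i=\emptyset$ if $g_i=0$. Define $\Lambda_i=B-(B-1)g_i\ge1$. For $i\le m$, let $p_i=a_i/\Lambda_i\in(0,1)$, and set
\begin{equation}\label{eq:rec}
V_{m+1}=\Lambda_{m+1}=1,\qquad V_i=\min\{\Lambda_i,\ a_i+(1-a_i/\Lambda_i)V_{i+1}\}.
\end{equation}
Let $t$ be the least index with $V_t=\Lambda_t$, and reset $p_t=1$. All $V_i$ are at least $1$. For $i<t$ we have $V_i=p_i\Lambda_i+(1-p_i)V_{i+1}<\Lambda_i$, and hence $V_{i+1}\le V_i\le\Lambda_i$.

\paragraph{The instance} Let $J\in\{1,\dots,t\}$ satisfy $\Pr[J=i\mid J\ge i]=p_i$. Then $V_h=\Ex[\Lambda_J\mid J\ge h]$ for $h\le t$. The stream has one item for each number in stages $1,\dots,t$, except the accepted number of stage $t$ if there is one. A key item follows them.

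Each item either wins or loses. The key always wins, and every item of stage $i$ wins if $J<i$. If $J\ge i$, the accepted item of stage $i$ wins exactly when $J=i$. A rejected item of stage $i$ with number $g$ then wins by an independent coin, with probability
\[\theta=g(1-p_i)/V_i\ \text{ if it lies in }C_i,\qquad\theta=g/V_i\ \text{ otherwise.}\]
A winner has state $J$, and a loser has state $\bot$. Define
\[f(S,\Phi)=\Lambda_J\cdot\mathbf1[S\text{ contains a winner}]+g_J\,|S\cap C_J|.\]
We always have $0\le f\le B$, and selecting the key and then $C_J$ gives $B$. So $\OPT=B$, and $f$ is adaptive monotone and semi-policywise submodular.

\paragraph{Adaptive submodularity} Suppose that $\psi$ contains no winner. Then the posterior of $J$ is the prior conditioned on $J\ge h$, for an index $h$ that does not decrease as $\psi$ grows. The key has marginal utility $V_h$, which is nonincreasing in $h$. Let $D_h$ be the marginal utility of an unselected item of stage $i$ with number $g$, and put $\theta=0$ if it is the accepted item. By construction,
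\[D_h=\begin{cases}p_h\Lambda_h+(1-p_h)D_{h+1}&\text{if }h<i,\\g&\text{if }h=i,\\\theta V_h&\text{if }h>i.\end{cases}\]
For $h\ge i$ this is nonincreasing, because $\theta V_i\le g$. For $h<i$, downward induction from $D_i\le1\le V_i$ gives $D_{h+1}\le V_{h+1}\le\Lambda_h$, and so $D_h\ge D_{h+1}$.

Once a winner has been selected, $J$ is known, and the marginal utility of an unselected item $e$ stays equal to $g_J\mathbf1[e\in C_J]$. If $e\in C_J$, every earlier observation without a winner had $h\le J$, and hence $D_h\ge g_J$. So $f$ is adaptive submodular.

\paragraph{The value of the rule} By induction on the arrivals, during each stage $i\le J$ the rule holds exactly the accepted items of stages $1,\dots,i-1$. They are all losers, so $h=i$ and the rule sees the recorded numbers. It therefore rejects all of $C_J$, and its expected utility is at most $\Ex[\Lambda_J]=V_1$.

It remains to bound $V_1$. Let $x_i=V_i/(B+2)$. For $i\le m$, put $d_i=1-Ba_i/(B+2)\in(0,1)$. Then $\Lambda_i\le B+2-Ba_i=(B+2)d_i$, and (\ref{eq:rec}) gives
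\begin{equation}\label{eq:x}
B(x_i-x_{i+1})\le(1-d_i)\Big(1-\frac{x_{i+1}}{d_i}\Big)\le(1-\sqrt{x_{i+1}})^2.
\end{equation}
The last step uses $d+x/d\ge2\sqrt x$. Define
\[I(x)=\int_0^x\frac{dy}{(1-\sqrt y)^2}=2\Big(\frac1{1-\sqrt x}-1+\ln(1-\sqrt x)\Big).\]
Then $I((1-\lambda)^2)=1$ and $I(1/2)>2$. The derivative $I'$ is at least $1$ and is uniformly continuous on $[0,3/4]$. So (\ref{eq:x}) implies $I(x_i)\le I(x_{i+1})+(1+o(1))/B$, uniformly for $x_{i+1}\le1/2$.

We start from $x_{m+1}=1/(B+2)$ and take $m\le B$ steps. By induction, $I(x_i)\le1+o(1)$ and $x_i\le1/2$ for all $i$ when $B$ is large. Hence $V_1\le((1-\lambda)^2+o(1))B$. $\Box$

\end{document}
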